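# The Least Revenue of Congestion Toll Pricing with k Toll Tables per Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let arc costs be separable polynomials of degree at most $p$ with nonnegative coefficients. Marginal cost tolls may then collect $p$ times the optimal total travel time $C^*$, and in the worst case no common toll vector that enforces the optimum does better. We study an authority that assigns the drivers leaving each origin to $k$ classes, each with its own nonnegative arc tolls. Demand is fixed, drivers value time equally, and they choose their own routes. For such costs, over all networks, we determine exactly the worst-case least revenue that makes every equilibrium system optimal. When the authority chooses the class sizes for each O-D pair, it is $(1/\rho-1)C^*$. Here $\rho$ is the load at which the wait in an M/D/1 queue exceeds $k-1$ service times with probability $1/(p+1)$. For $p=4$ the factor is $4,\ 0.89,\ 0.44$ for $k=1,2,3$. With equal classes it is exactly $p/k$. For arbitrary continuous nondecreasing separable costs, time plus tolls can be held to the optimal time for $1+1/k$ times the demand. If no revenue may be collected, $1+2/\sqrt k$ suffices. Both rates are optimal up to constants, whatever the class sizes.

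## 1 Introduction

### 1.1 Motivation

Bergendorff, Hearn and Ramana [4] showed that marginal social cost pricing (MSCP) is only one of many ways to make selfish traffic system optimal. Their MINSYS program finds the way that takes the least money from the drivers. On the Braess network it takes nothing.

How little money is enough in general? With one toll vector the answer is disappointing: on two parallel roads, MINSYS can collect as much as MSCP. Electronic collection, however, allows the tolls to depend on the origin of a trip and on a class assigned by lottery or license plate. If each route receives its own class, no money is needed, but the number of classes then grows with the network. The question is what a fixed number $k$ of classes per origin can do.

We answer it with bounds that do not depend on the size or shape of the network. For polynomial costs, Theorems 1 and 2 give the exact worst-case revenue. For arbitrary nondecreasing separable costs, Theorems 3 and 4 show that tolls are quadratically more effective than road closures. All of these results use tolls that differ between drivers, and §2.3 shows why this is needed.

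### 1.2 Notation

The network is directed and may have parallel arcs. Each O-D pair $(o,t)$ has a demand $d_{ot}>0$ of infinitesimal drivers, who use simple paths. Let $V$ be the set of feasible aggregate arc flows. The cost map $s$ is continuous and nonnegative, and $s_a(v)$ is the travel time on arc $a$. Put
$$C(v)=s(v)^Tv,\qquad C^*=\min_{v\in V}C(v).$$
We write $C^*[\gamma]$ for this minimum when all demands are multiplied by $\gamma$. For an arc vector $\ell$ and a path $P$, $\ell(P)$ is the sum of $\ell$ over $P$.

A *flow from $o$* is a nonnegative arc flow with its only supply at $o$ and its demands at destinations of $o$. It is *acyclic* if its support has no directed cycle, and it then decomposes into paths from $o$. Each $v\in V$ is a sum of origin flows $v^o$.

Three kinds of maps will appear.

**Strictly Monotonic Maps:** $(s(v)-s(v'))^T(v-v')>0$ whenever $v\ne v'$.

**Separable Maps:** each $s_a$ is a *nondecreasing* function of $v_a$ alone. Cancelling cycles does not increase $C$, so some optimum has acyclic origin flows.

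**Polynomial Maps of Degree $p$:** separable maps in which each $s_a$ is a polynomial of degree at most $p$ with nonnegative coefficients.

### 1.3 System Optimum

Let $y$ be a system optimum, $\ell=s(y)$ and $m=\nabla C(y)$. The MSCP tolls are $m-\ell$, with revenue $R_{MSCP}=(m-\ell)^Ty$. Call $y$ **regular** if one of the following holds.

- **(A)** $s$ is positive, continuously differentiable and strictly monotonic, and $m\ge\ell$.
- **(B)** $s$ is polynomial of degree $p$, and the origin flows of $y$ are acyclic.

Call $y$ **$p$-regular** if, in addition, $m\le(p+1)\ell$. In case (B), $\ell\le m\le(p+1)\ell$ holds automatically. Every polynomial map of degree $p$ therefore has a $p$-regular optimum.

By first-order optimality, all used paths are shortest with respect to $m$. Let $\lambda_{oi}$ be the $m$-distance from $o$ to node $i$. Every arc $(i,i')$ in the support of $y^o$ then has $m$-length $\lambda_{oi'}-\lambda_{oi}$. Consequently,
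$$m(P)=\lambda_{ot}\quad\text{for every $o$–$t$ path $P$ in the support of }y^o. \tag{1}$$
In case (A) we have $m>0$, so $y^o$ is acyclic there as well.

## 2 Toll Pricing with Several Tables

### 2.1 The Notion of a k-Table Scheme

A **$k$-table scheme** specifies, for each origin $o$:

1. toll vectors $\beta^{o,1},\dots,\beta^{o,k}\ge0$, called *tables*;
2. a division $d_{ot}=\sum_{j=1}^k d^j_{ot}$ of each demand into nonnegative parts.

The scheme is **uniform** if $d^j_{ot}=d_{ot}/k$ throughout. Drivers cannot choose their class. A driver of class $(o,j)$ takes a cheapest path under $s(v)+\beta^{o,j}$.

Class flows $v^{o,j}$ with sum $v$ form an equilibrium exactly when every routing $x^{o,j}$ of the same class demands satisfies
$$\sum_{o,j}\big(s(v)+\beta^{o,j}\big)^T\big(x^{o,j}-v^{o,j}\big)\ge0. \tag{EQ}$$
An equilibrium exists by continuity and compactness. Its **revenue** is $R=\sum_{o,j}(\beta^{o,j})^Tv^{o,j}$, and its **outlay** is $C(v)+R$.

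Following [4], a scheme is **valid** if every equilibrium is system optimal. With one origin and $k=1$, the valid schemes are the toll set of [4].

### 2.2 Earlier Approaches

Algorithms for MINSYS appear in [3, 8, 9]. Dial [8] solved the single-origin case by longest paths, and Lemma 1 below applies his rule to each class. Roughgarden [13] used the ratio $p+1$ to bound the spread of path times in an optimum.

Daganzo [7] proposed combining rationing with pricing at a single bottleneck, and Song et al. [15] carried the idea to networks. Zangui et al. [16] studied tolls that depend on the origin, the O-D pair or the path. We know of no worst-case revenue bounds in this literature.

Roughgarden and Tardos [14] proved that, for separable maps, an untolled equilibrium costs at most $C^*[2]$. Cole, Dodis and Roughgarden [6] compared common tolls with arc removal when tolls count as a cost. Acemoglu et al. [1] studied equilibria in which each user type is confined to a given subnetwork. In Theorem 3(b), such subnetworks are designed.

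Two of our tools have precedents. Sorting a flow by path length through a linear program is familiar from pricing for heterogeneous users [5, 11]. Averaging over a shifted family of thresholds is a standard device in approximation algorithms, as in [12].

### 2.3 Both the Origin and the Class Are Needed

*Origins alone.* Take two parallel arcs with costs $v^p$ and $p+1$, and demand $1+\delta$. The unique optimum is $(1,\delta)$, and $C^*=1+(p+1)\delta$. In a valid uniform scheme some class uses the second arc, so all its members have cost at least $p+1$. Every other driver has cost at least $1$. The outlay is thus at least $1+p/k$, and
$$\liminf_{\delta\to0}R/C^*\ge p/k. \tag{2}$$
For $k=1$ this matches the bound $R_{MSCP}\le pC^*$.

*Classes alone.* Give arcs $(1,2)$ and $(2,3)$ the cost $v^p$, and arc $(1,3)$ the cost $2(p+1)$. Let $d_{12}=d_{23}=1$ and $d_{13}=\delta$. The unique optimum sends every pair along its direct arc.

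Suppose the tables ignore the origin, and each class contains the same fraction of every pair. To keep the third pair on its arc, every table in use must charge at least $2p$ in total on the first two arcs. Hence $R\ge2p$, while $C^*\to2$ as $\delta\to0$. No number of such classes improves on the factor $p$.

### 2.4 Tolls for a Given Split

A *split* of $y\in V$ writes each $y^o$ as a sum of $k$ acyclic flows $y^{o,j}$ from $o$. Their demands define the class sizes $d^j_{ot}$. Let $H^{o,j}$ be the support of $y^{o,j}$, and let $\ell=s(y)$. When $d^j_{ot}>0$, let $\underline L^j_{ot}$ and $\overline L^j_{ot}$ be the least and greatest $\ell$-length of an $o$–$t$ path in $H^{o,j}$.

**Lemma 1.** *Let $s$ be strictly monotonic or separable. For any split of $y$ there are tables such that, in every equilibrium $v$:*

1. *$s(v)=\ell$, and class $(o,j)$ stays in $H^{o,j}$;*
2. *each driver of that class bound for $t$ has cost $\overline L^j_{ot}$.*

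*If $y$ is a regular optimum, the scheme is valid.*

**Proof:** Let $\pi(i)$ be the greatest $\ell$-length of an $o$–$i$ path in $H^{o,j}$. On an arc $a=(i,i')$ of $H^{o,j}$, charge $\pi(i')-\pi(i)-\ell_a\ge0$. On all other arcs, charge a constant exceeding the tolled cost of every path in $H^{o,j}$ at every flow in $V$. These arcs are then never used by the class.

At $y$, every $o$–$t$ path in $H^{o,j}$ has tolled cost $\pi(t)=\overline L^j_{ot}$. The split is therefore an equilibrium. If $v$ is another, adding the two inequalities (EQ) gives
$$(s(v)-s(y))^T(v-y)\le0.$$
Under strict monotonicity, $v=y$. Under separability, each term is nonnegative, so $s(v)=s(y)$. Both assertions follow, as does validity in case (A).

In case (B), $v_a=y_a$ on every arc of nonconstant cost, and $m_a=s_a$ on the other arcs. Thus $C(v)-C(y)=m^T(v-y)$, which is zero by (1). □

## 3 Main Results

### 3.1 The Least Revenue

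For $0<\rho<1$, let $W=U_1+\dots+U_G$. Here the $U_i$ are uniform on $[0,1]$, $\Pr[G\ge i]=\rho^i$, and all variables are independent. This is the stationary wait in an M/D/1 queue with load $\rho$ and unit service time [2].

Put $q(u)=\Pr[W>u]$, so that $q(u)=1$ for $u<0$ and $q(0)=\rho$. Conditioning on whether $G\ge1$ gives
$$q(u)=\rho\int_{u-1}^{u}q(x)\,dx\qquad(u\ge0). \tag{3}$$
Hence $W$ has an atom at $0$ and, on $(0,\infty)$, the density $\rho\,h(u)$, where
$$h(u)=\Pr[u-1<W\le u]>0.$$

As $\rho$ runs from $0$ to $1$, $q(k-1)$ increases continuously and strictly from $0$ to $1$. Define $\rho=\rho(k,p)$ by
$$q(k-1)=\frac1{p+1}. \tag{4}$$
By Erlang's formula [10], with $n=k-1$ and $0^0=1$, this reads
$$(1-\rho)\sum_{i=0}^{n}\frac{(-\rho(n-i))^i}{i!}\,e^{\rho(n-i)}=\frac p{p+1}.$$

**Theorem 1.** *Let $k,p\ge1$ be integers and $\rho=\rho(k,p)$.*

*(a) Every instance with a $p$-regular optimum has a valid $k$-table scheme with revenue at most $(1/\rho-1)C^*$. This includes every network with a polynomial map of degree $p$.*

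*(b) For each $\varepsilon>0$ there is a network of parallel arcs, with a polynomial map of degree $p$, in which every valid $k$-table scheme has revenue at least $(1/\rho-1-\varepsilon)C^*$.*

For parallel arcs, one could prove (a) by rounding travel times up to randomly shifted thresholds. In a network there is no fixed list of path times to round, because the support of a class contains new paths made from pieces of old ones. The proof therefore lets the split move with the thresholds.

**Proof of (a):** Fix an origin $o$. Let $\mathcal D$ be the polytope of all ways to write $y^o=\sum_{j=1}^ky^j$ as a sum of flows from $o$. Define arc cost vectors
$$c(u)=u\,\ell-\rho\Big(\int_0^u q(x)\,dx\Big)m .$$
By (3),
$$c(u)-c(u-1)=\ell-q(u)\,m\qquad(u\ge0). \tag{5}$$
For $0\le\omega\le1$, put $u_j=\omega+j-2$ and
$$\Phi(\omega)=\min_{\mathcal D}\ \sum_{j=1}^k c(u_j)^Ty^j .$$

*Step 1: optimal splits have short paths.* Let $0<\omega<1$ and take a minimizer. Let $P$ be an $o$–$t$ path in the support of $y^j$, where $d^j_{ot}>0$.

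If $j\ge2$, a small amount of flow on $P$ can be moved from class $j$ to class $j-1$. This cannot lower the objective, so (5) and (1) give $\ell(P)\le q(u_j)\lambda_{ot}$. The same bound holds for $j=1$, since $q(u_1)=1$ and $\ell\le m$.

By (1), $m^Ty^j=\sum_t d^j_{ot}\lambda_{ot}$. With the tables of Lemma 1, the outlay of the drivers from $o$ is therefore at most
$$\sum_{j=1}^k q(u_j)\,m^Ty^j. \tag{6}$$

*Step 2: $\Phi(0)\le\Phi(1)$.* The parameters $u_j$ are $0,\dots,k-1$ at $\omega=1$, and $-1,\dots,k-2$ at $\omega=0$. Take a minimizer for $\omega=1$. Transfer the flow with parameter $k-1$ to parameter $k-2$, and leave the other flows with their parameters. This is a feasible choice for $\omega=0$. Its objective is no larger, because (4) and (5) give
$$c(k-1)-c(k-2)=\ell-\frac m{p+1}\ge0 .$$

*Step 3: choice of $\omega$.* The function $\Phi$ is the minimum of finitely many functions, one for each vertex of $\mathcal D$. Each is Lipschitz on $[0,1]$ and differentiable on $(0,1)$. So $\Phi$ is Lipschitz, and by Step 2 there is an $\omega\in(0,1)$ at which $\Phi'(\omega)$ exists and is nonnegative.

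At that point, $\Phi'$ equals the derivative of the function belonging to a minimizing vertex. Hence
$$0\le\Phi'(\omega)=\ell^Ty^o-\rho\sum_{j=1}^k q(u_j)\,m^Ty^j .$$
Thus (6) is at most $\ell^Ty^o/\rho$. Summing over origins bounds the outlay by $C^*/\rho$, and the scheme is valid by Lemma 1. □

**Proof of (b):** Put $n=k-1$. Let $X$ have the distribution of $q(n-W)$ conditional on $W\le n$. Then $1/(p+1)\le X\le\rho$.

For $S\subseteq[0,n]$ with $|S|\le n$, let $\lceil x\rceil_S$ be the least element of $\{1\}\cup\{q(u):u\in S\}$ that is at least $x$. We claim that
$$\mathrm E\lceil X\rceil_S\ge \mathrm EX/\rho\quad\text{for every such }S. \tag{7}$$

Let $W'$ be an independent copy of $W$, and let $I=[W',\,n-W]$, which may be empty. Given $W\le n$, the quantity $1-\lceil X\rceil_S$ is the probability that $W'\le u$ for some $u\in S$ with $u\le n-W$. Therefore
$$\Pr[W\le n]\cdot \mathrm E\big(1-\lceil X\rceil_S\big)=\Pr[I\cap S\ne\emptyset]. \tag{8}$$

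Let $\mathcal E$ be the event $0\le n-W-W'<1$, that is, $I$ is nonempty and shorter than $1$. For $0\le u\le n$,
$$\begin{aligned}
\Pr[\mathcal E,\ u\in I]&=\Pr[\mathcal E,\ W'\le u]-\Pr[\mathcal E,\ W>n-u]\\
&=\Pr[\mathcal E,\ W'=0]+\rho\int_0^u h(x)h(n-x)\,dx-\rho\int_{n-u}^n h(x)h(n-x)\,dx .
\end{aligned}$$
The two integrals are equal, so this probability does not depend on $u$. A union bound now gives
$$\Pr[I\cap S\ne\emptyset]\le\Pr[W+W'\le n-1]+n\Pr[\mathcal E,\ W'=0].$$

For $0<\omega<1$, the set $S_\omega=\{\omega,\omega+1,\dots,\omega+n-1\}$ attains equality. Indeed, it meets every closed subinterval of $[0,n]$ of length at least $1$, and it meets a shorter one at most once. By (8), every $S_\omega$ minimizes $\mathrm E\lceil X\rceil_S$.

If $\omega$ is uniform and $0\le u\le n$, the mean of $\lceil q(u)\rceil_{S_\omega}$ is $\int_{u-1}^uq=q(u)/\rho$. This proves (7).

It remains to build the network. Round $X$ upward to a variable $X'$ with finitely many values, so that $X\le X'\le\min\{X+\delta,\rho\}$. For each value $x$, taken with probability $y_x>0$, introduce an arc with cost
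$$\frac{(p+1)x-1}{p}+\frac{1-x}{p}\Big(\frac v{y_x}\Big)^p .$$
Add one arc of constant cost $1$, and let the demand be $1+\delta$. At flow $y_x$, arc $x$ has travel time $x$ and marginal cost $1$. The unique optimum therefore puts $y_x$ on arc $x$ and $\delta$ on the constant arc. In particular, $C^*\le \mathrm EX+2\delta$.

In a valid scheme, some class uses the constant arc and has cost at least $1$. Every other nonempty class has a cost $L\ge1/(p+1)$, so $\min\{L,\rho\}=q(u)$ for some $u\in[0,n]$. Let $S$ collect these values $u$.

A driver on arc $x$ has cost at least $\lceil x\rceil_S$. By (7), the outlay is at least
$$\mathrm E\lceil X'\rceil_S\ge \mathrm E\lceil X\rceil_S\ge \mathrm EX/\rho .$$
Letting $\delta\to0$ completes the proof. □

**Corollary 1.** *For fixed $p$, the factor $1/\rho-1$ is asymptotic to $\ln(p+1)/(2k)$ as $k\to\infty$.*

**Proof:** Choose $z>1$ with $1/\rho=(z-1)/\ln z$. The functions $z^{-u-1}$ and $z^{-u}$ satisfy (3), and they enclose $q$ on $[-1,0)$.

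They therefore enclose $q$ for all $u\ge0$; these are the classical Lundberg bounds. To see this, note that if either difference had a negative infimum $\mu$ on some $[-1,T]$, then (3) would give $\mu\ge\rho\mu$, which is impossible.

By (4), $\ln(p+1)/k\le\ln z\le\ln(p+1)/(k-1)$ for $k\ge2$. Finally, $1/\rho-1\sim\frac12\ln z$. □

### 3.2 Special Case: Classes of Equal Size

Equal classes can be run by rotation, so that all drivers of an O-D pair are treated alike over $k$ days. They are obtained from the following sorting lemma.

**Lemma 2.** *Let $y^o$ be an acyclic flow from $o$, let $\ell$ be any arc lengths, and let $\alpha_1,\dots,\alpha_k>0$ sum to $1$. Then $y^o=\sum_jy^j$, where $y^j$ is a flow from $o$ carrying the fraction $\alpha_j$ of each demand, with the following property. For every destination $t$ and $i<j$, no $o$–$t$ path in the support of $y^i$ is longer than an $o$–$t$ path in the support of $y^j$.*

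**Proof:** Choose $y^1$ to minimize $\ell^Ty^1$ among flows carrying the fraction $\alpha_1$ of each demand with $0\le y^1\le y^o$. The flow $\alpha_1y^o$ shows that this problem is feasible.

Suppose an $o$–$t$ path in the support of $y^1$ were longer than one in the support of $y^o-y^1$. Shifting a little flow from the first path to the second would improve $y^1$, a contradiction. Now repeat with $y^o-y^1$, whose support contains those of all later classes. □

For a split sorted in this way, $\overline L^j_{ot}\le\underline L^{j+1}_{ot}$. Hence
$$\sum_{j=1}^k\big(\overline L^j_{ot}-\underline L^j_{ot}\big)\le\overline L^k_{ot}-\underline L^1_{ot}. \tag{9}$$

**Theorem 2.** *Every instance with a regular optimum has a valid uniform $k$-table scheme with revenue at most $(C^*+R_{MSCP})/k$. If the optimum is $p$-regular, then in this scheme the tolls paid by each O-D pair are at most $p/k$ times its travel time. For polynomial maps of degree $p$, the factor $p/k$ cannot be lowered.*

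**Proof:** Apply Lemma 2 with $\alpha_j=1/k$ to each origin, and then apply Lemma 1. A driver of class $j$ has cost $\overline L^j_{ot}$, of which at least $\underline L^j_{ot}$ is time. By (9), the average toll of pair $(o,t)$ is at most $(\overline L^k_{ot}-\underline L^1_{ot})/k$.

By (1), $\overline L^k_{ot}\le\lambda_{ot}$. Also $\sum d_{ot}\lambda_{ot}=m^Ty=C^*+R_{MSCP}$, which proves the first claim. In the $p$-regular case, $\lambda_{ot}\le(p+1)\underline L^1_{ot}$, which proves the second. The last claim is (2). □

### 3.3 Arbitrary Separable Maps

By (2), no revenue bound in terms of $C^*$ holds for all separable maps. As in [14], we compare instead with the optimum for a larger demand.

**Theorem 3.** *Let $s$ be any continuous, nonnegative, nondecreasing separable map on any network.*

*(a) Some uniform $k$-table scheme has outlay at most $C^*[1+1/k]$ in every equilibrium.*

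*(b) Some uniform $k$-table scheme has zero revenue and satisfies $C(v)\le C^*[1+2/\sqrt k]$ in every equilibrium.*

**Proof:** Fix $\theta\ge0$ and $\kappa>0$. Let $z$ be an optimum for $1+\theta+\kappa$ times the demand, with acyclic origin flows. Apply Lemma 2 to each origin with lengths $s(z)$. This gives $z=z'+z''$, where $z'$ carries $1+\theta$ times the demand on the shorter paths.

Let $\Lambda_{ot}$ be the greatest $s(z)$-length of an $o$–$t$ path in the support of $(z')^o$, and put $\Lambda=\sum d_{ot}\Lambda_{ot}$. Then $s(z)^Tz''\ge\kappa\Lambda$. With $y=z'/(1+\theta)\in V$, it follows that
$$s(z)^Ty+\kappa\Lambda\le C(z). \tag{10}$$

Now sort $y$ into $k$ equal classes by Lemma 2, using the lengths $\ell=s(y)\le s(z)$. By (9),
$$\sigma:=\frac1k\sum_{o,t}d_{ot}\sum_j\big(\overline L^j_{ot}-\underline L^j_{ot}\big)\le\frac\Lambda k. \tag{11}$$

For (a), take $\theta=0$ and $\kappa=1/k$, and use the tables of Lemma 1. The outlay is at most $\ell^Ty+\sigma$. By (10) and (11), this is at most $C(z)$.

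For (b), take $\theta=\kappa=1/\sqrt k$. Class $(o,j)$ pays nothing on $H^{o,j}$ and a prohibitive toll elsewhere, so no revenue is collected. Let $v$ be an equilibrium. By (EQ), $C(v)\le s(v)^Ty$.

In both $v$ and $y$, every driver uses a path whose $\ell$-length lies between $\underline L^j_{ot}$ and $\overline L^j_{ot}$. Thus $\ell^T(y-v)\le\sigma$. Adding the two inequalities gives
$$\sum_a\big(s_a(v_a)-\ell_a\big)(v_a-y_a)\le\sigma,$$
and every term is nonnegative.

For each arc,
$$s_a(v_a)\,y_a\le s_a(z_a)\,y_a+\theta^{-1}\big(s_a(v_a)-\ell_a\big)(v_a-y_a).$$
If $v_a\le(1+\theta)y_a$, this holds because $v_a\le z_a$. Otherwise it holds because $y_a\le(v_a-y_a)/\theta$ and $\ell_a\le s_a(z_a)$. Summing over arcs,
$$C(v)\le s(z)^Ty+\sigma/\theta\le s(z)^Ty+\kappa\Lambda\le C(z).\qquad\square$$

For uniform schemes, the factor in (a) is exact. Take unit demand and two parallel arcs, with costs $\max\{0,(v-1+2\delta)/\delta\}$ and $1$. Either the second arc is unused and everyone has time $2$, or a whole class has cost at least $1$. The outlay is thus at least $1/k$, whereas $C^*[1+\varepsilon]\le\varepsilon+2\delta$.

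The next theorem shows that neither rate can be improved by fitting the class sizes to the instance. Part (a) also shows that giving up exact optimality cannot improve the order $1/k$ in Theorem 1.

**Theorem 4.** *For every $k$, there are networks with one O-D pair and separable maps as follows.*

*(a) The costs are affine, and every equilibrium of every $k$-table scheme has outlay greater than*
$$\Big(1+\frac1{720k}\Big)C^*\ \ge\ C^*\Big[1+\frac1{1500k}\Big].$$

*(b) The costs are convex and piecewise linear, and every zero-revenue equilibrium of every $k$-table scheme satisfies*
$$C(v)>C^*\Big[1+\frac1{1100\sqrt k}\Big].$$

The proof is in the Appendix. In the worst case, a demand factor $1+\varepsilon$ thus requires $\Theta(1/\varepsilon)$ classes with money and $\Theta(1/\varepsilon^2)$ without it.

### 3.4 Computational Implications

Suppose an optimum and its origin flows are known. The scheme of Theorem 2 then requires, per origin, $k-1$ minimum cost flow computations and $k$ longest path computations in acyclic graphs. The construction in Theorem 1 uses one linear program, with the single parameter $\omega$, per origin. Unlike MINSYS, neither construction couples different origins.

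The proof of Theorem 3 never uses the optimality of $z$. If $C$ is nonconvex, any available flow with acyclic origin flows may serve as the benchmark.

## 4 Numerical Examples

### 4.1 Worst-Case Revenues

Table 1 evaluates Theorem 1. For the quartic costs used in practice, a second table reduces the worst-case revenue by more than three quarters.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $p=1$ | 1 | 0.30 | 0.16 | 0.11 |
| $p=4$ | 4 | 0.89 | 0.44 | 0.29 |

Table 1: The factor $1/\rho-1$, rounded

### 4.2 The Nine-node Problem

In the nine-node example of [4], MSCP collects $1493$ and MINSYS collects $888$. The following uniform two-table scheme was found by hand from the flows reported there.

The first class travels free on the eight arcs of the paths 1-5-7-3, 2-5-7-3, 1-6-8-4 and 2-6-8-4, and is barred from the other arcs. Each O-D pair then has a single route. The four routes carry $5$, $15$, $10$ and $20$ units.

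The second class faces the MINSYS tolls and carries the rest of the optimal flow. From origin 1 it sends $5$ units along 1-6-8-3, $5.589$ along 1-6-9-7-4 and $4.411$ along 1-5-9-7-4. What remains is a flow from origin 2 with the required demands.

This is an equilibrium, and the scheme is valid because the costs are strictly increasing. The first class avoids MINSYS charges of
$$4\cdot15+11.2\cdot20+7.2\cdot30+4\cdot20=580.$$
The revenue therefore falls to $308$.

## 5 Concluding Remarks

A single toll vector cannot guarantee any saving over marginal cost pricing. With $k$ tables per origin and polynomial costs of fixed degree, the system optimum can be enforced on every network with revenue $O(C^*/k)$. The worst case already occurs on parallel arcs.

Several questions remain. We have bounded the number of tables per origin, and it is open how far origins can share tables in planar networks. The best constant in Theorem 3(b) is unknown. Elastic demand, and nonmonotonic maps such as the Downs-Thomson example in [4], are not covered.

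## Appendix: Derivations for Theorem 4

Both networks have one O-D pair. Write $L_1,\dots,L_k$ for the equilibrium costs of the classes, omitting empty classes.

### A.1 Analysis for Part (a)

Choose $N=2^n$ with $4k\le N<8k$. Take a complete binary tree of depth $n$, directed away from the origin, and merge its leaves into the destination. The demand is $1$. At depth $i=1,\dots,n$, each left arc costs $2v$ and each right arc costs $v+2^{1-i}$.

Let $y$ put $2^{-i}$ on every arc of depth $i$. All these arcs then have marginal cost $4\cdot2^{-i}$. So $y$ is optimal, and every feasible $v$ satisfies
$$E:=C(v)-C^*=\sum_a g_a(v_a-y_a)^2,$$
where $g_a\in\{1,2\}$ is the slope of $s_a$.

Number the paths $P_0,\dots,P_{N-1}$ from left to right. At $y$, path $P_i$ takes time $2(1-1/N)+i/N$. In particular, $C^*<5/2$.

Consider an equilibrium $v$ with revenue $R$, and put $\delta=N(E+R)$. Let $\eta=s(v)-s(y)$. There are fewer than $2N$ arcs, and $\sum_a\eta_a^2\le2E$. By Cauchy-Schwarz,
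$$\sum_a|\eta_a|\le2\sqrt\delta .$$

Let $f_i$ be the time on $P_i$ at $v$, and let $\psi_i=\eta(P_i)$. Put $J_i=[f_i,f_i+1/N]$ and $J=\bigcup_iJ_i$. We bound the measure $|J|$ from both sides.

*From below.* The set $J$, together with gaps of lengths $(\psi_{i+1}-\psi_i)^+$, covers every point from $f_0$ up to $f_{N-1}+1/N$. Hence
$$|J|\ge1+\psi_{N-1}-\psi_0-\sum_i(\psi_{i+1}-\psi_i)^+=1-\sum_i(\psi_i-\psi_{i+1})^+ .$$
Each arc lies on a consecutive run of paths, so it contributes at most $|\eta_a|$ to the last sum. Thus $|J|\ge1-2\sqrt\delta$.

*From above.* A path carrying less than $1/(2N)$ contributes at least $1/(4N^2)$ to $E$ through its last arc. Now consider any other path $P_i$ for which $J_i$ contains no $L_j$. Each of its drivers pays a toll above $1/N$, so it contributes at least $1/(2N^2)$ to $R$.

There are therefore at most $4N\delta$ paths of these two kinds. Every remaining $J_i$ lies within $1/N$ of some $L_j$. It follows that
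$$|J|\le\frac{2k}N+4\delta\le\frac12+4\delta .$$

The two bounds give $2\sqrt\delta+4\delta\ge1/2$, and so $\delta>1/36$. Hence
$$E+R>\frac1{288k}>\frac{C^*}{720k}.$$
The remaining inequality in (a) follows from $C^*[1+\varepsilon]\le(1+\varepsilon)^2C^*$. □

### A.2 Analysis for Part (b)

Let $n=\lceil16\sqrt k\rceil$. For each vector $r\in\{0,\dots,n-1\}^{2n}$, build a *branch* as follows.

- A chain of arcs $e_1,\dots,e_{2n}$ starts at the origin. Arc $e_i$ costs $6n(v-b_i)^+$, where $b_i=2n-i+1$.
- An *exit* joins the head of $e_i$ to the destination. Its constant cost is $x_i=2n(2n-i)+r_i$.

There are $B=n^{2n}$ branches, and the demand is $2nB$. Add a direct arc from the origin to the destination, with cost $x_0=4n^2$. Note that $n<x_{i-1}-x_i<3n$ for all $i\ge1$.

Sending one unit through every exit puts $b_i$ on $e_i$. Call the cost of this flow $C_0$. Extra demand may use the direct arc, so
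$$C^*[1+\varepsilon]\le C_0+8\varepsilon n^3B. \tag{12}$$

Let $v$ be a zero-revenue equilibrium. Within a branch, let $f_i$ and $\tau_i$ be the flow and the travel time on $e_i$. Write each $x_i$ as $x_0$ minus the successive differences. Then $C(v)-C_0$ is the sum over all branches of
$$T=\sum_{i=1}^{2n}\big[(x_{i-1}-x_i)(b_i-f_i)+f_i\tau_i\big].$$

The $i$th term is at least $\max\{n|f_i-b_i|,\ b_i\tau_i/2\}$. If $f_i\le b_i$, this is clear because $\tau_i=0$. Otherwise the term is at least
$$b_i\tau_i-\tau_i/2\ge b_i\tau_i/2\ge3n(f_i-b_i).$$
In particular, $T\ge0$.

Call a branch *cheap* if $T\le n^2/4$. A cheap branch has two properties.

1. **At least $n/2$ of its first $n$ exits are used.** An unused exit $i$ forces $|f_i-b_i|+|f_{i+1}-b_{i+1}|\ge1$, whereas $\sum_i|f_i-b_i|\le n/4$.
2. **The sums $\Delta_i=\tau_1+\dots+\tau_i$, for $i\le n$, are nondecreasing and lie in $[0,n/2]$.** This follows from $b_i>n$.

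No tolls are paid. So if exit $i\le n$ of a cheap branch is used, then $x_i+\Delta_i$ equals some $L_j$. This value lies in the window
$$\big[\,2n(2n-i),\ 2n(2n-i+1)\,\big),$$
and $x_i=\lfloor L_j\rfloor-\lfloor\Delta_i\rfloor$. Let $k_i$ be the number of class costs in this window. The windows are disjoint, so $\sum_ik_i\le k$.

The vector $r$ of a cheap branch is therefore determined by four pieces of data:

- the set $U\subseteq\{1,\dots,n\}$ of used exits, with at most $2^n$ choices;
- the nondecreasing sequence $\lfloor\Delta_1\rfloor,\dots,\lfloor\Delta_n\rfloor$, with at most $4^n$ choices;
- a class cost for each $i\in U$, with $\prod_{i\in U}k_i\le(k/|U|)^{|U|}\le(2k/n)^{|U|}$ choices;
- the coordinates $r_i$ for $i\notin U$, with $n^{2n-|U|}$ choices.

Since $|U|\ge n/2$ and $2k/n^2\le1/128$, the fraction of cheap branches is at most
$$8^n\cdot128^{-n/2}=2^{-n/2}<\tfrac12 .$$
Consequently $C(v)>C_0+n^2B/8$. By (12), this exceeds $C^*[1+\varepsilon]$ whenever $\varepsilon\le1/(64n)$. As $n\le17\sqrt k$, we may take $\varepsilon=1/(1100\sqrt k)$. □
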